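# Minimax Rates for Holomorphic Regression in Banach Function Spaces via Mean Absolute Error Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the minimax exponent for learning holomorphic maps of infinitely many variables with values in any Banach function space, both without noise and with Gaussian noise. For $N$ exact samples and summability exponent $p<1$, the rate is $N^{1/2-1/p+o(1)}$ if the space has finite cotype and $N^{1-1/p+o(1)}$ otherwise. At a fixed noise level, the two rates are $N^{-(2-p)/4+o(1)}$ and $N^{-(1-p)/(2-p)+o(1)}$. In particular, $L_1$-valued maps are learned with the same exponent as Hilbert-valued ones, although every approximation of rank $N$ can be polynomially worse. The fast rates are attained by mean absolute error (MAE) training of an $\ell_1$-regularized top layer, with no knowledge of the smoothness, the noise or the output norm. We also find the optimal trade-off between samples and width for $\ell_r$ outputs with $1\le r<2$, and show that over-parametrization is necessary on exact data.

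## I. Introduction

Regression with function-valued outputs is the basic task of operator learning. A typical target sends the coefficients of a differential equation to its solution, and the equation dictates the output norm. Densities are compared in $L_1$, many nonlinear problems are posed in $L_r$ or $W^{1,r}$, and pointwise guarantees need the supremum norm.

Formally, let $V$ be a real Banach space and $\mu$ the uniform probability measure on $U=[-1,1]^{\mathbb N}$. We observe
$$y_i=f(x_i)+\xi_i,\qquad i=1,\dots,N. \tag{1}$$
The inputs $x_i\sim\mu$ and the errors $\xi_i$ are all independent. The errors are copies of a centered Gaussian vector $\xi$ in $V$ with $\mathbb E\|\xi\|^2\le\sigma^2\le1$, and $\sigma=0$ is allowed. The target $f:U\to V$ is holomorphic, and its sensitivities to the individual variables form a sequence in $\ell_p$, where $0<p<1$.

When $V$ is a Hilbert space and $\sigma=0$, the optimal error is $N^{1/2-1/p}$ up to logarithms [5], [6]. Adcock, Brugiapaglia, Dexter and Moraga conjectured that this rate persists in Banach spaces [4]. The corresponding question for guarantees that hold for all targets at once is posed in [5]. We identify exactly the function spaces for which the conjectured exponent is correct, and we find the true exponent for all the others.

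Section II relates our results to earlier work, and Section III collects the tools. Section IV bounds the error of MAE training. Section V proves the lower bounds. Section VI derives the minimax rates and the required width, and Section VII concludes.

## II. Related Work and Contribution

The holomorphic model and the summability of its polynomial coefficients come from [2], [3]. For Banach-valued targets, the strongest bounds we know in the literature are those of Adcock, Dexter and Moraga [7]. Up to logarithms, they give $N^{3/2-1/p}$ in the norm studied here, and $N^{1-1/p}$ in the weaker Pettis norm. The known lower bound is $N^{1/2-1/p}$ [5], [7]. These works treat noise as a bounded perturbation whose effect does not decay with $N$. Minimax estimation under random noise is studied in [8] for maps between Hilbert spaces, with a differently parametrized class.

Our rates, up to factors $N^{o(1)}$, are shown below. Theorem 4 covers all intermediate noise levels.

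| Output space | $\sigma=0$ | Fixed $\sigma>0$ |
|---|---|---|
| Subspace of a function space of finite cotype, such as $L_r$ or $W^{k,r}$ with $1\le r<\infty$ | $N^{1/2-1/p}$ | $N^{-(2-p)/4}$ |
| Any space without finite cotype, such as $c_0$, $L_\infty$ or $C[0,1]$ | $N^{1-1/p}$ | $N^{-(1-p)/(2-p)}$ |

Our starting point is the analysis of vector-to-vector regression by Qi, Du, Siniscalchi, Ma and Lee [1]. They use the Lipschitz property of MAE, control the top-layer weights of each output in $\ell_1$, and add the resulting scalar Rademacher bounds over the outputs. We localize each scalar bound before combining them, which lets the output norm enter only at the last step. The contraction step in [1] uses one sign for all outputs, which is not valid in general because outputs can cancel. We contract one output at a time and rely on no theorem of [1].

The scalar estimator is $\ell_1$-penalized median regression. Its insensitivity to the noise scale is known from [11], [12], and our localization follows van de Geer [10]. Sparse recovery of scalar quantities from parametric equations goes back to [13], [14]. The exponent $(2-p)/4$ is the classical one for $\ell_p$ balls [9].

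## III. Preliminaries

### A. Notations

- $\|g\|_{L^t(V)}=(\int\|g(x)\|_V^t\,d\mu)^{1/t}$. We omit $V$ for scalar functions.
- $\psi_m$ is the orthonormal Legendre polynomial of degree $m$, so $\|\psi_m\|_\infty=\sqrt{2m+1}$.
- For a finitely supported multi-index $\nu$, let $\Psi_\nu(x)=\prod_j\psi_{\nu_j}(x_j)$, $v_\nu=\prod_j(1+\nu_j)$ and $k(\nu)=|\operatorname{supp}\nu|$. Both $\|\Psi_\nu\|_\infty$ and $2^{k(\nu)}$ are at most $v_\nu$.
- $c_\nu=\int f\Psi_\nu\,d\mu$, and $g_z=\sum_\nu z_\nu\Psi_\nu$.
- $N^{o(1)}$ is a factor bounded by $C_\delta N^\delta$ for every $\delta>0$. $N^{-\infty}$ is a term bounded by $C_AN^{-A}$ for every $A$.

We assume $N\ge16$. Constants may depend on $p$, on $V$ and on a bound $B$ for $\|b\|_p$, with $b$ as below. They never depend on $f$ or on the noise.

### B. Holomorphic Targets

Let $b=(b_j)$ be a nonnegative sequence. A sequence $\rho\ge1$, with finitely many entries above $1$, is *admissible* if
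$$\sum_j b_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)\le1 .$$
The Bernstein ellipse of parameter $\rho_j$ is $\{(z+z^{-1})/2:1\le|z|\le\rho_j\}$.

**Definition 1.** A continuous map $f:U\to V$ belongs to $\mathcal H(b;V)$ if the following holds for every admissible $\rho$ and every $\varphi\in V^*$ with $\|\varphi\|\le1$. When the variables with $\rho_j=1$ are fixed, $\varphi\circ f$ extends holomorphically to the product of the remaining ellipses, with modulus at most $1$. The class $\mathcal H_p(V)$ is the union of these classes over nonincreasing $b$ with $\|b\|_p\le1$.

Testing with functionals can only enlarge the usual unit ball of continuous $(b,1)$-holomorphic maps [5]. Our lower bounds use linear maps that lie in the usual ball, so the results hold under either definition.

The minimax risk is
$$\mathcal E_N(V)=\inf_{\hat f}\ \sup_{f\in\mathcal H_p(V),\ \mathbb E\|\xi\|^2\le\sigma^2}\mathbb E\|f-\hat f\|_{L^2(V)} .$$
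With $\varepsilon=\sigma/\sqrt N$, we define a fast rate and a slow rate:
$$F_N=s_F^{1/2-1/p},\quad s_F=\min\{N,\varepsilon^{-p}\};\qquad G_N=s_G^{1-1/p},\quad s_G=\min\{N,\varepsilon^{-2p/(2-p)}\}.$$

### C. Banach Function Spaces

A *Banach function space* is a Banach space of measurable functions on a $\sigma$-finite measure space $\Omega$ such that $|u|\le|w|$ and $w\in V$ imply $u\in V$ and $\|u\|\le\|w\|$. We call the points $\omega\in\Omega$ *outputs*, and use jointly measurable versions of all random functions. Two classical facts are needed.

- A Banach space has no finite cotype exactly when it contains 2-isomorphic copies of $\ell_\infty^q$ for every $q$ [16].
- A Banach function space of finite cotype is *$r$-concave* for some $2\le r<\infty$ [15, §1.f]. That is, $(\sum_i\|u_i\|^r)^{1/r}\le M\|(\sum_i|u_i|^r)^{1/r}\|$ for a constant $M$.

For a random element $Z$ of an $r$-concave space and $w\in V$, it follows that
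$$(\mathbb E|Z(\omega)|^r)^{1/r}\le w(\omega)\ \text{a.e.}\quad\Longrightarrow\quad(\mathbb E\|Z\|^r)^{1/r}\le M\|w\|. \tag{2}$$
For simple $Z$ this is the definition. The general case follows by conditioning on increasing finite $\sigma$-algebras.

### D. Elementary Inequalities

Removing the $s$ largest entries of a nonnegative sequence $a$ leaves entries of size at most $(s+1)^{-1/p}\|a\|_p$. Hence, for $t\ge1$, the remaining entries satisfy Stechkin's inequality
$$\Big(\sum_{\text{remaining}}a_\nu^t\Big)^{1/t}\le(s+1)^{1/t-1/p}\|a\|_p. \tag{3}$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** If $h$ is a finitely supported real sequence with $v_\nu\le R$ on its support, then for $r\ge2$,
$$\|g_h\|_{L^r}\le R^{2+(\log_2r)/2}\|h\|_2,\qquad \|h\|_2\le R^6\|g_h\|_{L^1}.$$

**Lemma 2.** If $x$ is uniform on $[-1,1]^{2k}$ and $E$ is a subspace of dimension at most $k$, then $\mathbb E\operatorname{dist}_{\ell_1}(x,E)\ge k/300$.

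## IV. Upper Bounding the Error of MAE Based Regression

In this section $f\in\mathcal H(b;V)$, where $b$ is nonincreasing and $\|b\|_p\le B$.

### A. Error Decomposition

The estimator uses the following quantities, which depend only on $N$:
$$R=e^{\log N/\sqrt{\log\log N}},\qquad d=\lceil e^{\log^2N}\rceil,\qquad\eta=e^{-\log^2N},$$
$$\Lambda=\{\nu:v_\nu\le R,\ \operatorname{supp}\nu\subseteq\{1,\dots,d\}\},\qquad\lambda=9R\sqrt{\log(2|\Lambda|/\eta)/N}.$$
We have $R=N^{o(1)}$ and $|\Lambda|\le(1+dR)^{\log_2R}$. Thus $\log|\Lambda|=O(\log^3N)$ and $\lambda=N^{-1/2+o(1)}$.

**Definition 2.** Let $V$ be a Banach function space. For each output $\omega$, define
$$J_\omega(z)=\frac1N\sum_{i=1}^N|y_i(\omega)-g_z(x_i)|+\lambda\|z\|_1,\qquad z\in\mathbb R^\Lambda .$$
Given a deterministic tolerance $0\le\gamma\in V$, choose a measurable $\hat z(\omega)$ with $J_\omega(\hat z(\omega))\le\min J_\omega+\gamma(\omega)$. The *MAE estimator* is $\hat f=\sum_{\nu\in\Lambda}\hat z_\nu\Psi_\nu$.

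The minimizer of least Euclidean norm is one measurable choice. Comparison with $z=0$ gives $\lambda|\hat z_\nu|\le N^{-1}\sum_i|y_i|+\gamma$, so $\hat z_\nu\in V$. For $V=\ell_1^q$, the sum $\sum_\omega J_\omega$ is the ordinary MAE loss with an $\ell_1$ penalty on the top layer.

**Theorem 1.** Let $V$ be a Banach function space of finite cotype. Let $S\subseteq\Lambda$ satisfy $\kappa:=\lambda R^6\sqrt{|S|}\le1/24$, and put
$$D=\underbrace{2\sum_{\nu\notin\Lambda}v_\nu\|c_\nu\|}_{\text{approximation}}+\underbrace{2\lambda\sum_{\nu\in\Lambda\setminus S}\|c_\nu\|+24\kappa^2\sigma}_{\text{estimation}}+\underbrace{\|\gamma\|}_{\text{optimization}} .$$
Then
$$\mathbb E\|f-\hat f\|_{L^2(V)}\le N^{o(1)}\big(D+\sqrt{\sigma D}\big)+N^{-\infty}.$$
If $\sigma=0$, there is an event of probability at least $1-\eta$, depending only on the inputs, on which $\|f-\hat f\|_{L^2(V)}\le N^{o(1)}D$ for all such $f$ and $S$.

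The proof is completed in Section IV-D.

### B. A Bound for the Approximation Error

**Lemma 3.** Let $V$ be any Banach space. Writing $k=k(\nu)$, we have
$$\|c_\nu\|\le a_\nu:=\prod_{j\in\operatorname{supp}\nu}kb_j\Big(\frac{kb_j}{2+kb_j}\Big)^{\nu_j-1}.$$
Moreover, $\|a\|_p\le C$, the series $\sum_\nu c_\nu\Psi_\nu$ converges uniformly to $f$, and $\sum_{\nu\notin\Lambda}v_\nu a_\nu\le N^{-\infty}$.

*Proof.* Take $\rho_j=1+2/(kb_j)$ on the support of $\nu$ and $\rho_j=1$ elsewhere. If $b_j=0$ on the support, let $\rho_j\to\infty$. This choice is admissible because $(\rho+\rho^{-1})/2-1\le(\rho-1)/2$.

Fix the other variables. By Cauchy's formula, the tensor Chebyshev coefficient of $\varphi\circ f$ with degrees $(m_j)$ is at most $\prod_j2\rho_j^{-m_j}$. The Chebyshev polynomial $T_m$ is orthogonal to $\psi_{\nu_j}$ for $m<\nu_j$, and their inner product always has modulus at most $1$. Therefore
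$$|\varphi(c_\nu)|\le\prod_{j\in\operatorname{supp}\nu}\ \sum_{m\ge\nu_j}2\rho_j^{-m}=a_\nu .$$

Next let $l\ge0$ be an integer, $t\ge0$ and $\theta=(t/(2+t))^p$. Then $1-\theta\ge p/(1+t)$. Since $(m+1)^l\le2^l\,l!\binom{m+l-1}{l}$ for $m\ge1$,
$$\sum_{m\ge1}(m+1)^l\theta^{m-1}\le2^l\,l!\,\big((1+t)/p\big)^{l+1}.$$
Apply this with $t=kb_j$. For a support $I$ of size $k$, the arithmetic-geometric mean inequality gives $\prod_{j\in I}(1+kb_j)\le(1+B)^k$. Also,
$$\sum_{|I|=k}\prod_{j\in I}(kb_j)^p\le\frac{k^{pk}B^{pk}}{k!}\le\frac{(eB^p)^k}{(k!)^{1-p}} .$$
With $K_l=eB^p2^l\,l!\,((1+B)/p)^{l+1}$, we obtain
$$\sum_\nu v_\nu^l a_\nu^p\le\sum_{k\ge0}\frac{K_l^k}{(k!)^{1-p}}\le2\exp\big((2K_l)^{1/(1-p)}\big). \tag{4}$$
The last step writes each term as $2^{-k}(w^k/k!)^{1-p}$ with $w=(2K_l)^{1/(1-p)}$.

The case $l=0$ bounds $\|a\|_p$. The case $l=1$ gives $\sum v_\nu a_\nu<\infty$, so the series converges uniformly. Its sum is continuous and has the same coefficients as $f$, hence equals $f$.

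For $l=\lfloor(\log\log N)^{3/4}\rfloor$ we have $K_l=(\log N)^{o(1)}$, so (4) is $N^{o(1)}$. Consequently,
$$\Big(\sum_{v_\nu>R}v_\nu a_\nu\Big)^p\le\sum_{v_\nu>R}v_\nu a_\nu^p\le R^{1-l}N^{o(1)}\le N^{-\infty}.$$
Finally, monotonicity gives $b_j\le Bj^{-1/p}$. If $\nu$ involves a variable beyond $d$, then
$$a_\nu\le d^{-1/p}\,\frac{k^kB^k}{((k-1)!)^{1/p}}\le Cd^{-1/p}.$$
Such indices with $v_\nu\le R$ contribute at most $R(Cd^{-1/p})^{1-p}\|a\|_p^p\le N^{-\infty}$. ∎

### C. A Bound for the Estimation and Optimization Errors

We now treat a single output and omit $\omega$.

**Lemma 4.** Let $y_i=g_u(x_i)+e_i+\xi_i$, where $u\in\mathbb R^\Lambda$, $|e_i|\le\alpha$ and $\xi_i\sim\mathcal N(0,\tau^2)$. Let $S,\kappa$ be as in Theorem 1, and let $\Delta>0$ satisfy
$$\Delta\ge2\alpha+\gamma+2\lambda\|u_{\Lambda\setminus S}\|_1+12\kappa^2\tau. \tag{5}$$
With probability at least $1-\eta$, every $\hat z$ with $J(\hat z)\le J(u)+\gamma$ satisfies
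$$\|\hat z-u\|_2\le15R^6\big(\Delta+\sqrt{\tau\Delta}\big).$$
For $\tau=0$, the event can be taken to be
$$\|g_h\|_{L^1}\le\frac1N\sum_i|g_h(x_i)|+\frac\lambda2\|h\|_1\quad\text{for all }h\in\mathbb R^\Lambda. \tag{6}$$

*Proof.* Put $T=3\Delta/\lambda$ and
$$\hat L(h)=\frac1N\sum_i\big(|\xi_i-g_h(x_i)|-|\xi_i|\big),\qquad L(h)=\mathbb E\hat L(h).$$

*Uniform deviation.* Each summand is a 1-Lipschitz function of $g_h(x_i)$. Symmetrization, scalar contraction, Hölder's inequality and Massart's lemma [18] give
$$\mathbb E\sup_{\|h\|_1\le T}(L-\hat L)(h)\le2T\,\mathbb E\max_{\nu\in\Lambda}\Big|\frac1N\sum_i\epsilon_i\Psi_\nu(x_i)\Big|\le2TR\sqrt{\frac{2\log(2|\Lambda|)}N},$$
where the $\epsilon_i$ are independent signs. Changing one sample changes the supremum by at most $2TR/N$. By McDiarmid's inequality, with probability at least $1-\eta$,
$$L(h)-\hat L(h)\le\lambda T/2=3\Delta/2\qquad\text{whenever }\|h\|_1\le T. \tag{7}$$
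For $\tau=0$, homogeneity makes (7) equivalent to (6).

*Curvature.* The function $\phi(t)=\mathbb E|\xi_1-t|-\mathbb E|\xi_1|$ is even and convex, with $\phi'(t)=\mathbb P(|\xi_1|<t)$ for $t>0$. This derivative is at least $2t/(3\tau)$ on $(0,\tau]$. Integration and convexity give $\phi(t)\ge\frac13\min\{t,t^2/\tau\}$ for $t>0$. By Jensen's inequality $L(h)\ge\phi(\|g_h\|_{L^1})$, and hence
$$\|g_h\|_{L^1}\le3L(h)+\sqrt{3\tau L(h)}. \tag{8}$$
Lemma 1 and $\kappa\le1/24$ now imply
$$2\lambda\|h_S\|_1\le2\kappa\|g_h\|_{L^1}\le\tfrac12L(h)+12\kappa^2\tau. \tag{9}$$

*Localization.* Let $h=\theta(\hat z-u)$, where $\theta\in(0,1]$ is maximal subject to $\|h\|_1\le T$. Convexity gives $J(u+h)\le J(u)+\gamma$, so
$$\hat L(h)+\lambda\|u+h\|_1-\lambda\|u\|_1\le2\alpha+\gamma .$$
The triangle inequality gives
$$\|u+h\|_1-\|u\|_1\ge\|h\|_1-2\|h_S\|_1-2\|u_{\Lambda\setminus S}\|_1 .$$
Combining these with (5), (7) and (9) yields $\frac12L(h)+\lambda\|h\|_1\le\frac52\Delta$. Thus $\|h\|_1<T$, which forces $\theta=1$. Moreover $L(h)\le5\Delta$, and the claim follows from (8) and Lemma 1. ∎

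### D. An Aggregated Bound

*Proof of Theorem 1.* For almost every $\omega$, the variable $\xi(\omega)$ is centered Gaussian. Its standard deviation $\tau=\sqrt{\pi/2}\,\mathbb E|\xi|$ is an element of $V$ with $\|\tau\|\le2\sigma$. Set
$$u(\omega)=(c_\nu(\omega))_{\nu\in\Lambda},\qquad\alpha=\sum_{\nu\notin\Lambda}v_\nu|c_\nu|,\qquad h=\hat z-u .$$
Let $\Delta(\omega)$ be the right side of (5). The triangle inequality in $V$ gives $\|\Delta\|\le D$.

Fix $\omega$. Whether or not the event of Lemma 4 occurs, $J(\hat z)\le J(u)+\gamma$ implies
$$\|h\|_2\le2\|u\|_1+\lambda^{-1}\Big(\Delta+\frac1N\sum_i|\xi_i|\Big).$$
We use Lemma 4 on that event and the Cauchy–Schwarz inequality on its complement. If $\Delta(\omega)=0$, we let $\Delta\downarrow0$. This gives
$$(\mathbb E\|h\|_2^r)^{1/r}\le15R^6\big(\Delta+\sqrt{\tau\Delta}\big)+\eta^{1/(2r)}\Big(2\|u\|_1+\frac{\Delta+\sqrt{2r}\,\tau}\lambda\Big).$$

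Now regard the right side as a function of $\omega$. Since $2\sqrt{\tau\Delta}\le t\tau+\Delta/t$ for every $t>0$, we have $\|\sqrt{\tau\Delta}\|\le\sqrt{2\sigma D}$. By Lemma 3, the function $\omega\mapsto\|u(\omega)\|_1$ has norm at most $C$. So the right side has norm at most $N^{o(1)}(D+\sqrt{\sigma D})+N^{-\infty}$.

Apply Lemma 1 at each output. Then apply (2) to $Z=g_h(x)$, where both the data and $x\sim\mu$ are random. This gives the stated bound for $\mathbb E\|g_h\|_{L^2(V)}$. The remaining error $f-g_u$ is uniformly at most $D$.

For $\sigma=0$, the event (6) serves every output and every target. On that event, apply (2) with only $x$ random. ∎

**Theorem 2.** If $V$ is a Banach function space of finite cotype, the MAE estimator with $\gamma=0$ satisfies
$$\mathbb E\|f-\hat f\|_{L^2(V)}\le N^{o(1)}F_N .$$
For $\sigma=0$, with probability at least $1-\eta$, its error is at most $N^{1/2-1/p+o(1)}$ for all $f\in\mathcal H_p(V)$ simultaneously.

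*Proof.* Let $S$ index the $s$ largest coefficients in $\Lambda$, where $s=\lfloor\min\{s_F,(24\lambda R^6)^{-2}\}\rfloor$. Since $s_F\le N$, we have $s+1\ge s_F/N^{o(1)}$. Also $\sigma\le\sqrt N s_F^{-1/p}$. Lemma 3 and (3) give
$$D\le N^{-1/2+o(1)}s_F^{1-1/p}.$$
Therefore $D\le N^{o(1)}F_N$ and $\sigma D\le N^{o(1)}F_N^2$, and Theorem 1 applies. ∎

**Remark 1.** Truncating an $L_1$-valued expansion costs the full sum of the omitted coefficient norms. In Theorem 1 that sum is first multiplied by $\lambda\approx N^{-1/2}$, which accounts for the gain. MAE also allows a single $\lambda$ to serve outputs with very different noise levels.

**Remark 2.** Four softplus units approximate a product of bounded numbers to any accuracy [19]. Hidden layers of fixed size can therefore compute the features $\Psi_\nu$ to any accuracy $\zeta$. As in [4], [7], this turns $\hat f$ into a deep network, at an extra error of at most $\zeta\sum_\nu\|\hat z_\nu\|$.

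## V. Lower Bounding the Error of Arbitrary Estimators

**Theorem 3.** Every nonzero Banach space satisfies $\mathcal E_N(V)\ge cF_N$. If $V$ has no finite cotype, then $\mathcal E_N(V)\ge cG_N$. Here $c>0$ depends only on $p$. Both bounds hold even for the $L^1(V)$ error, for a known noise law, and for inputs chosen in any way before the labels are seen.

*Proof.* It suffices to treat $V=\ell_\infty^q$, with $q=1$ for the first claim and $q$ of our choice for the second. Indeed, $V$ contains a 2-isomorphic copy of this space. By the Hahn–Banach theorem, its coordinate functionals extend to $V$ with the same norms, and we can apply them to any estimator.

*A family of targets.* Let $\beta=k^{-1/p}$. For $W\in[-1,1]^{q\times k}$, put
$$f_W(x)=\tfrac\beta2W\bar x,\qquad\bar x=(x_1,\dots,x_k).$$
Take $b=(\beta,\dots,\beta,0,\dots)$ with $k$ nonzero entries. On every admissible product of ellipses, $\sum_jb_j|z_j|\le1+\|b\|_1\le2$. Hence $f_W\in\mathcal H_p(\ell_\infty^q)$.

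Draw the rows of $W$ independently from a density $\vartheta$ on $[-1,1]^k$. Give each output independent $\mathcal N(0,\tau^2)$ noise. Condition on a test point $x$ and on the training inputs. Let $X\in[-1,1]^{N\times k}$ hold the first $k$ coordinates of the training inputs.

*A shift inequality.* For $u\in\mathbb R^k$, let $\delta=|\langle u,\bar x\rangle|$ and
$$\chi=\int\min\{\vartheta(w),\vartheta(w-u)\}\,dw\cdot\mathbb P\Big(|g|\ge\frac{\beta\|Xu\|_2}{4\tau}\Big),$$
where $g$ is standard normal. The second factor is read as $1$ if $Xu=0$.

Consider one row $w$ and its labels $y$. The second factor in $\chi$ is the overlap of two Gaussian laws whose means differ by $\beta Xu/2$. So the laws of $(w,y)$ and $(w+u,y)$ are within total variation $1-\chi$. For any estimate $t(y)$, the events
$$|\langle w,\bar x\rangle-t(y)|<\delta/2,\qquad|\langle w+u,\bar x\rangle-t(y)|<\delta/2$$
are disjoint, and their probabilities differ by at most $1-\chi$. The first therefore has probability at most $1-\chi/2$.

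Given all labels, the rows are independent, and the posterior of each row depends only on its own labels. The best probability of estimating all $q$ rows within $\delta/2$ is thus at most $(1-\chi/2)^q$. Consequently,
$$\mathbb E\|f_W(x)-\hat f(x)\|_\infty\ge\frac{\beta\delta}4\big(1-e^{-q\chi/2}\big). \tag{10}$$

We choose $u$ in four ways and average (10) over $x$. Note that $\mathbb E_x\|X\operatorname{sgn}\bar x\|_2^2\le Nk$. The event $A=\{\|X\operatorname{sgn}\bar x\|_2\le2\sqrt{Nk}\}$ therefore has probability at least $3/4$. It is independent of $\|\bar x\|_1$, whose mean is $k/2$.

*The fast rate.* Take $q=1$ and the classical prior $\vartheta(w)=\prod_j\cos^2(\pi w_j/2)$. The total variation between $\vartheta$ and its shift by $u$ is at most
$$\|\sqrt{\vartheta}-\sqrt{\vartheta(\cdot-u)}\|_2\le\|\langle u,\nabla\sqrt\vartheta\rangle\|_2=\tfrac\pi2\|u\|_2 .$$
So the first factor of $\chi$ is at least $1/2$ when $\|u\|_2=1/\pi$.

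1. Let $\tau=0$ and $k=2N$, and let $P$ project orthogonally onto $\ker X$. Take $u=P\bar x/(\pi\|P\bar x\|_2)$. Then $\chi\ge1/2$ and $\mathbb E\|P\bar x\|_2\ge\mathbb E\|P\bar x\|_2^2/\sqrt k\ge N/(3\sqrt k)$. By (10), the risk is at least $cN^{1/2-1/p}$.
2. Let $\tau=\sigma>0$ and $k=\lceil\varepsilon^{-p}\rceil$, so that $\beta\le\varepsilon$. Take $u=\operatorname{sgn}\bar x/(\pi\sqrt k)$. On $A$ we have $\chi\ge\frac12\mathbb P(|g|\ge1)$. The risk is at least $c\beta\sqrt k\ge c'\varepsilon^{1-p/2}$.

*The slow rate.* Take $q=8^k$ and the uniform density $\vartheta$. The first factor of $\chi$ is at least $2^{-k}$ when $\|u\|_\infty\le1$.

3. Let $\tau=0$ and $k=2N$. By duality, there is $u\in\ker X$ with $\|u\|_\infty\le1$ for which $\delta$ is the $\ell_1$ distance from $\bar x$ to the row space of $X$. Here $q\chi\ge1$. By Lemma 2, the risk is at least $cN^{1-1/p}$.
4. Let $\sigma>0$ and $k=\lceil\varepsilon^{-2p/(2-p)}\rceil$, so that $\beta\sqrt k\le\varepsilon$. Put $\tau=\sigma/(2\sqrt{\log(2q)})$. This noise is allowed because $q$ standard normals satisfy $\mathbb E\max_jg_j^2\le4\log(2q)$. Take $u=\operatorname{sgn}\bar x$. On $A$,
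$$q\chi\ge q\,2^{-k}\,\mathbb P\big(|g|\ge\sqrt{\log(2q)}\big)\ge c\,2^{-k}q^{1/3}=c .$$
The risk is at least $c'\beta k\ge c''\varepsilon^{(2-2p)/(2-p)}$.

Finally, $F_N$ is the larger of the rates in cases 1 and 2, and $G_N$ is the larger of those in cases 3 and 4. ∎

**Remark 3.** For a fixed nonincreasing $b$ with $\|b\|_1\le1$, case 3 with $\beta=b_{2N}$ gives the lower bound $cNb_{2N}$. Taking $b_j$ proportional to $(j\log^2(j+1))^{-1/p}$ shows that the conjecture of [4] fails without finite cotype even when $b$ is known and the constants may depend on it.

## VI. Determination of the Optimal Rates and Widths

### A. Sample Size

**Theorem 4.** Let $V\ne\{0\}$ be a Banach space, $0<p<1$ and $0\le\sigma\le1$.

(a) If $V$ is isomorphic to a subspace of a Banach function space of finite cotype, then $cF_N\le\mathcal E_N(V)\le N^{o(1)}F_N$.

(b) If $V$ has no finite cotype, then $cG_N\le\mathcal E_N(V)\le N^{o(1)}G_N$.

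Every Banach function space falls under exactly one case. The upper bound in (b) holds for all Banach spaces.

*Proof.* The lower bounds are Theorem 3. For (a), apply Theorem 2 in the ambient space and move each prediction to an almost nearest point of $V$. This at most doubles the error, up to an arbitrarily small term.

For (b), we use least squares. We have $\mathcal H_p(V)\subseteq\mathcal H(\bar b;V)$ for $\bar b_j=j^{-1/p}$, and $\bar b\in\ell_{p'}$ for every $p'\in(p,1)$. Let $s=\lfloor\min\{s_G,(24\lambda R^6)^{-2}\}\rfloor$. Let $S\subseteq\Lambda$ index the $s$ largest of the bounds $a_\nu$ computed from $\bar b$. Lemma 3 and (3), with $p'$ arbitrarily close to $p$, give
$$\sum_{\nu\notin S}v_\nu\|c_\nu\|\le N^{o(1)}G_N .$$

On the event (6), Lemma 1 shows that every $h$ supported in $S$ satisfies
$$\frac1N\sum_i|g_h(x_i)|\ge\tfrac12\|g_h\|_{L^1}\ge\frac{\|h\|_2}{2R^6}.$$
The matrix $Q=(\Psi_\nu(x_i))_{i\le N,\,\nu\in S}$ then has full column rank, and its pseudoinverse satisfies $\|Q^+\|\le2R^6/\sqrt N$. Whenever these two properties hold, use the coefficients $Q^+y\in V^S$. Otherwise return $0$.

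This fit reproduces $\Psi_\nu$ for $\nu\in S$. It maps any other $\Psi_\nu$ to a polynomial of $L^2$ norm at most $2R^6v_\nu$. Its noise term at $x$ is $\sum_iw_i(x)\xi_i$ for scalar weights $w_i(x)$, and this has the law of $\|w(x)\|_2\,\xi$. Moreover, $\int\|w\|_2^2\,d\mu=\|Q^+\|_F^2\le4R^{12}s/N$. The risk is therefore at most
$$3R^6\sum_{\nu\notin S}v_\nu\|c_\nu\|+2R^6\varepsilon\sqrt s+\eta .$$
Since $\varepsilon\sqrt{s_G}\le G_N$, this is at most $N^{o(1)}G_N$. ∎

### B. Width of the Top Hidden Layer

A network with $n$ units in its top hidden layer and an affine output layer takes values in an affine space of dimension at most $n$. Let $\mathcal E_{N,n}$ be the minimax risk among all estimators with this property. The affine space may depend on the data.

**Theorem 5.** For $1\le r<2$ and $n\ge1$,
$$c\big(F_N+n^{1/r-1/p}\big)\le\mathcal E_{N,n}(\ell_r)\le N^{o(1)}F_N+Cn^{1/r-1/p}.$$

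*Proof.* Let $f_n$ keep the $n$ largest Legendre terms of $f$, and let $I$ index the rest. Minkowski's inequality, Parseval's identity at each output, and (3) give
$$\|f-f_n\|_{L^2(\ell_r)}\le\Big\|\Big(\sum_{\nu\in I}|c_\nu|^2\Big)^{1/2}\Big\|_r\le\Big(\sum_{\nu\in I}\|c_\nu\|_r^r\Big)^{1/r}\le Cn^{1/r-1/p}.$$
Replace the MAE estimator by an almost best $n$-term approximation of it. Up to an arbitrarily small term, the new error is at most $2\|f-\hat f\|_{L^2(\ell_r)}+\|f-f_n\|_{L^2(\ell_r)}$. Theorem 2 gives the upper bound.

For the lower bound, let $k=n+1$ and
$$f(x)=\tfrac12(2k)^{-1/p}(x_1,\dots,x_{2k},0,\dots).$$
As in Section V, $f\in\mathcal H_p(\ell_r)$. The first $2k$ coordinates of the estimator lie in a linear subspace of dimension at most $k$. On $\mathbb R^{2k}$ we have $\|\cdot\|_r\ge(2k)^{1/r-1}\|\cdot\|_1$. By Lemma 2, the error is at least $ck^{1/r-1/p}$ for every data set. Theorem 3 supplies the term $F_N$. ∎

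**Remark 4.** On exact data, the optimal exponent requires
$$n\ge N^{(1/p-1/2)/(1/p-1/r)-o(1)},$$
which is polynomially larger than $N$. For $r=1$ and $p=1/2$, the required width is $N^{3/2-o(1)}$. Any method that predicts within the span of its training labels has $n\le N$ and is therefore suboptimal. Examples are regression with a scalar kernel and networks with a principal-component decoder fitted to those labels.

## VII. Conclusion

For holomorphic regression with values in a Banach function space, finite cotype decides the minimax exponent at every noise level $\sigma\le1$. With finite cotype, one MAE estimator attains the Hilbert exponent, and on exact data it does so for all targets simultaneously. Without finite cotype, no estimator attains it. For $\ell_1$ outputs and exact data, the optimal exponent requires far more hidden units than samples.

Our factor $N^{o(1)}$ exceeds the logarithmic factors conjectured in [4], so the positive result concerns the exponent. For spaces of finite cotype that do not embed in a function space of finite cotype, we prove only that the risk lies between $cF_N$ and $N^{o(1)}G_N$.

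## Appendix

*Proof of Lemma 1.* For $r\ge2$ and $\mathbb E[Y\mid X]=0$, Rio's inequality [17] states that $\|X+Y\|_{L^r}^2\le\|X\|_{L^r}^2+(r-1)\|Y\|_{L^r}^2$.

Expand $g_h=g_0+\sum_{m\ge1}g_m\psi_m(x_j)$ in its last variable. Since $\sum_{m\ge1}(2m+1)/(m+1)^4<1$, Rio's inequality and the Cauchy–Schwarz inequality give
$$\|g_h\|_{L^r}^2\le\|g_0\|_{L^r}^2+r\sum_{m\ge1}(m+1)^4\|g_m\|_{L^r}^2 .$$
Induction on the number of variables yields $\|g_h\|_{L^r}^2\le\sum_\nu r^{k(\nu)}v_\nu^4h_\nu^2$. The first claim follows from $r^{k(\nu)}\le v_\nu^{\log_2r}$.

For the second claim, Hölder's inequality and the case $r=4$ give
$$\|h\|_2^3=\|g_h\|_{L^2}^3\le\|g_h\|_{L^1}\|g_h\|_{L^4}^2\le R^6\|g_h\|_{L^1}\|h\|_2^2. \qquad∎$$

*Proof of Lemma 2.* Let $\theta=1/300$. If $x$ is within $\ell_1$ distance $2k\theta$ of $E$, a nearest point of $E$ has norm at most $4k$. That part of $E$ is covered by at most $(5/\theta)^k$ balls of radius $2k\theta$. So $x$ lies in one of the concentric balls of radius $4k\theta$. Each has probability at most $(4k\theta)^{2k}/(2k)!\le(2e\theta)^{2k}$. The total probability is at most $(20e^2\theta)^k\le1/2$, and the expected distance is at least $k\theta$. ∎
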